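# A Leverage-Weighted Criterion and the Exact Price of Non-Normality for Variable Selection in High-Dimensional Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection in multivariate linear regression with an unknown error covariance matrix when $p/n\to c\in(0,1)$. The design has $k=O(n^\gamma)$ variables, $\gamma<1/2$, and no dominant entries. The errors have bounded kurtosis in every direction, and their standardized sample covariance matrix has no limiting spectral mass at zero. Independent components are not assumed. When $k\to\infty$ and $k_0$ variables are true, a new criterion without tuning constants is consistent if their noncentralities exceed, by any fixed factor,

$$\kappa(c)\sqrt n\left(\sqrt{2\log k}+\sqrt{2\log k_0}\right),\qquad \kappa(c)^2=\begin{cases}2c/(1-c),&c\le 1/3,\\ 8/\{27(1-c)^3\},&c>1/3.\end{cases}$$

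For orthogonal designs with $1\le k_0\le k/2$, every method fails in the worst case below this bound. The same constant is exact for testing one variable, where $k$ may be fixed and orthogonality is not needed. It follows that the normal distribution is least favourable in this class if and only if $c\le1/3$. The new criterion also attains the optimal constant for normal errors at every $c$. In contrast, already for two samples, AIC and $\mathrm C_p$ with any non-random penalty need a strictly larger constant than $\kappa(c)$ in the worst case.

*AMS subject classification:* primary 62H12; secondary 62H15, 62C20

*Key Words and Phrases:* AIC, Consistency property, High-dimensional criteria, Least favourable distribution, Leverage, Multivariate linear regression, Non-normality.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of observations on $p$ responses, and let $X=(x_1,\dots,x_k)$ be a non-random $n\times k$ matrix of rank $k$ with centered columns. We consider the model

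$$Y=1_n\mu'+X\Theta+\mathcal EB,\qquad \Theta=(\theta_1,\dots,\theta_k)'. \tag{1.1}$$

The rows $e_1',\dots,e_n'$ of $\mathcal E$ are independent, with a common distribution $F=F_n$ of mean zero and covariance matrix $I_p$. The nonsingular matrix $B$ is unknown, and so is the error covariance matrix $\Sigma=B'B$.

Put $\omega=\{1,\dots,k\}$. The true model is $j_0=\{l:\theta_l\ne0\}$, and its size is $k_0$. For $j\subset\omega$, let $X_j$ consist of the columns indexed by $j$, let $P_j$ be the projection onto the columns of $(1_n,X_j)$, and let $n\hat\Sigma_j=Y'(I_n-P_j)Y$. The strength of variable $l$ is its noncentrality

$$\delta_l=x_l'(I_n-P_{\omega\setminus l})x_l\cdot\theta_l'\Sigma^{-1}\theta_l. \tag{1.2}$$

For normal errors and $p/n\to c\in(0,1)$, Fujikoshi, Sakurai and Yanagihara (2014) gave conditions under which AIC, $\mathrm C_p$ and their modifications are consistent when the noncentralities are of order $n$; see also Yanagihara, Wakaki and Fujikoshi (2015). Yanagihara (2015) gave sufficient conditions under non-normality. Oda and Yanagihara (2020) studied, for normal errors, the knock-one-out method of Nishii, Bai and Krishnaiah (1988), which compares each $\omega\setminus l$ with $\omega$. Bai, Choi, Fujikoshi and Hu (2022, 2023) allowed $k$ proportional to $n$, and showed that the first-order normal theory remains valid when $e_i$ has independent, identically distributed components with four moments. For testing, Bai and Saranadasa (1996) obtained the normal-theory power of Hotelling's test at noncentralities of order $\sqrt n$, and Pan and Zhou (2011) obtained its null distribution under independent components.

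These results suggest that the normal model is a safe guide to how weak a selectable variable can be. In this paper we show that this is true up to $c=1/3$ and false beyond it. Define

$$\kappa_{\mathrm N}(c)=\sqrt{\frac{2c}{1-c}},\qquad \kappa(c)=\begin{cases}\kappa_{\mathrm N}(c),&c\le1/3,\\[1mm] \sqrt{\dfrac{8}{27(1-c)^3}},&c>1/3,\end{cases}\qquad \kappa_{\mathrm U}(c)=\frac{\kappa_{\mathrm N}(c)}{1-c}. \tag{1.3}$$

We assume that $k=O(n^\gamma)$ with $\gamma<1/2$, that the design has no dominant entries, and that the errors have bounded kurtosis and are non-degenerate (A1–A4 below).

In Section 2 we propose a criterion that gives larger weights to observations of high leverage. In Section 3 we show that it succeeds with the constant $\kappa(c)$ for all such errors, and with $\kappa_{\mathrm N}(c)$ for normal errors. In Section 4 we show that no procedure improves either constant for testing, or for selection in orthogonal designs. In Section 5 we show that the classical criteria need at least $\kappa_{\mathrm U}(c)$ in the worst case for two samples. The constant $\kappa_{\mathrm N}$ is that of Bai and Saranadasa (1996) and serves as a benchmark. The main contributions are the constant $\kappa$, its transition at $1/3$, and a criterion attaining it.

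## 2. A Leverage-Weighted Criterion

All quantities in (1.1) may depend on $n$. Our assumptions are as follows.

A1 (The asymptotic framework): $p/n\to c\in(0,1)$, and $k=O(n^\gamma)$ for some $\gamma<1/2$.

A2 (The design): Let $u_l$ be $(I_n-P_{\omega\setminus l})x_l$ rescaled to length $\sqrt n$. The column space of $X$ has an orthogonal basis $\tilde x_1,\dots,\tilde x_k$ of vectors of length $\sqrt n$ such that all entries of all $u_l$ and $\tilde x_l$ are at most $b=n^{o(1)}$ in absolute value.

A3 (The kurtosis): For some constant $K$, $\mathrm E(a'e_1)^4\le K$ for all unit vectors $a$.

A4 (Non-degeneracy): $\lim_{\tau\downarrow0}\limsup_n\rho_n(\tau)=0$, where $\rho_n(\tau)=\tau\,\mathrm E\,\mathrm{tr}(\mathcal E'\mathcal E+n\tau I_p)^{-1}$.

Assumption A2 holds for orthogonal $\pm1$ designs. It also holds for fixed $k$ and bounded regressors when $X'X/n$ has a positive definite limit. Assumption A4 says that no fixed proportion of the eigenvalues of $\mathcal E'\mathcal E/n$ tends to zero. For independent components satisfying A3, it follows from the Marchenko–Pastur law. It also holds, whatever the dependence, if the variables $a'e_1$, $\|a\|=1$, have uniformly bounded densities (Lemma A.5).

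For $0\le h\le1$, define

$$\psi(h)=\begin{cases}1-h,&h\le1/3,\\ 2/\sqrt{27h},&h>1/3,\end{cases}\qquad v(h)=\psi(h)^2h(1-h)=\begin{cases}h(1-h)^3,&h\le1/3,\\ \frac4{27}(1-h),&h>1/3.\end{cases} \tag{2.1}$$

Both functions are continuously differentiable. Since $h(1-h)^2\le4/27$, direct calculation gives

$$\max(1-h,\tfrac13)\le\psi(h)\le1,\qquad |(\log\psi)'|\le\tfrac32,\qquad v\text{ is concave},\qquad |v'|\le1. \tag{2.2}$$

Let $Z=(1_n,X,Y)$, and let a superscript $+$ denote the Moore–Penrose inverse. We determine $D=\mathrm{diag}(d_1,\dots,d_n)$ by

$$d_i=\psi(h_i),\qquad h_i=d_i^{-1}\left\{Z(Z'D^{-1}Z)^+Z'\right\}_{ii}. \tag{2.3}$$

By Lemma A.1, this system has exactly one solution for every data set, and direct iteration converges to it geometrically. The solution does not depend on $\mu$, $\Theta$ or $B$.

With $Z_l=(1_n,X_{\omega\setminus l},Y)$ and $u_l=(u_{1l},\dots,u_{nl})'$, we propose the statistics

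$$T_l=u_l'Z_l(Z_l'D^{-1}Z_l)^+Z_l'u_l-\sum_{i=1}^nd_ih_iu_{il}^2,\qquad \hat\sigma^2=2n\,v\!\left(\frac{\mathrm{rank}\,Z}{n}\right), \tag{2.4}$$

and the selected model

$$\hat j_{\mathrm W}=\left\{l\in\omega:\ T_l>\hat\sigma\sqrt{2\log k}\right\}. \tag{2.5}$$

The second term of $T_l$ removes diagonal contributions, as in Chen and Qin (2010).

The weights are chosen for the following property. For a unit vector $a$, put

$$R(a)=\min\{\zeta'\mathcal E'D^{-1}\mathcal E\zeta:\ a'\zeta=1\}.$$

When $\mathcal E$ has rank $p$, we have $1/R(a)=a'(\mathcal E'D^{-1}\mathcal E)^{-1}a$.

**Theorem 2.1.** *Suppose that* A1–A4 *hold. Let $a_1,\dots,a_m$ be non-random unit vectors, where $m=o(n)$.*

(1) $\max_iR(a_i)\le n\{1+o_p(1)\}$.

(2) *If $F$ is normal, then $\max_iR(a_i)\le n\{(1-c)/\psi(c)+o_p(1)\}$.*

Under normality, inverting a sample covariance matrix magnifies a noncentrality by the factor $1/(1-c)$. For other distributions this magnification can be absent, as Section 5 shows. Theorem 2.1 gives a guarantee that holds throughout our class, and it rests on $\psi(h)\ge1-h$. The cost of the weights is a variance of about $2\sum_iv(h_i)$ at most. We have chosen $\psi$ so that $v$ is the least concave majorant of $h(1-h)^3$.

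The idea of correcting the bias of an inverse by leverage-dependent weights appears in Niu, Liao, Ling and Mahoney (2025). They sample rows from a known matrix and use the leverages of that matrix. Here the population is unknown and $p$ is proportional to $n$. The contraction argument for (2.3) is similar to that of Cohen and Peng (2015) for Lewis weights.

## 3. Consistency of the Weighted Criterion

Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$ and $\bar\Phi(z_\alpha)=\alpha$. Throughout, $\alpha,\beta\in(0,1/2)$ are fixed. We begin with one variable, for which $k$ may be bounded.

**Theorem 3.1.** *Suppose that* A1–A4 *hold, and let $l\in\omega$.*

(1) *If $\theta_l=0$, then $\limsup P(T_l>z_\alpha\hat\sigma)\le\alpha$.*

(2) *If $\liminf\delta_l/\sqrt n\ge\kappa(c)(z_\alpha+z_\beta)$, then $\liminf P(T_l>z_\alpha\hat\sigma)\ge1-\beta$.*

(3) *If $F$ is normal,* (2) *holds with $\kappa_{\mathrm N}(c)$ in place of $\kappa(c)$.*

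For $k_0\ge1$, put $t_n=\sqrt{2\log k}+\sqrt{2\log k_0}$.

**Theorem 3.2.** *Suppose that* A1–A4 *hold and $k\to\infty$.*

(1) *Suppose that $j_0$ is empty, or that*

A5: *For some constant $\eta>0$, $\ \min_{l\in j_0}\delta_l\ge(1+\eta)\kappa(c)\sqrt n\,t_n$.*

*Then $\lim P(\hat j_{\mathrm W}=j_0)=1$.*

(2) *If $F$ is normal, the same holds with $\kappa_{\mathrm N}(c)$ in place of $\kappa(c)$ in* A5.

The parameter sequences are arbitrary, so the conclusions are uniform in $\mu$, $\Theta$ and $B$ subject to the stated conditions. No upper bound on the noncentralities or on the condition number of $\Sigma$ is needed.

## 4. Lower Bounds for Arbitrary Criteria

We now define a least favourable distribution $F^*$. For $c\le1/3$, let $F^*=\mathrm N_p(0,I_p)$. For $c>1/3$, put $f=(3c-1)/2$ and $q=\lceil fn+n^{2/3}\rceil$, and let

$$F^*=(1-f)\,\mathrm N_p\!\left(0,\frac{\mathrm{diag}(I_{p-q},O)}{1-f}\right)+f\,\mathrm N_p\!\left(0,\frac{\mathrm{diag}(O,I_q)}{f}\right). \tag{4.1}$$

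This distribution has covariance matrix $I_p$, and it satisfies A3 with $K=3/\min(f,1-f)$. The matrix $\mathcal E'\mathcal E$ has two Wishart blocks, whose ratios of dimension to degrees of freedom tend to $1/3$ and $1$. Hence A4 holds.

In the next theorem a procedure may be randomized, need not be invariant, and may use knowledge of $F$ and, in (2), of $k_0$. Suprema and infima are taken over $(\mu,\Theta,B)$.

**Theorem 4.1.** *Suppose that* A1 *and* A2 *hold, and let $F=F^*$.*

(1) *Let $\phi_n$ be tests with $\limsup_n\sup_{\theta_l=0}\mathrm E\phi_n\le\alpha$. If $0<t<z_\alpha+z_\beta$, then*

$$\limsup_n\ \inf_{\delta_l\ge t\kappa(c)\sqrt n}\mathrm E\phi_n<1-\beta.$$

(2) *Suppose that the columns of $X$ are orthogonal, $k\to\infty$ and $1\le k_0\le k/2$. Then, for every $\eta\in(0,1)$ and every selection rule $\hat j$,*

$$\inf\left\{P(\hat j=j_0):\ |j_0|=k_0,\ \min_{l\in j_0}\delta_l\ge(1-\eta)\kappa(c)\sqrt n\,t_n\right\}\to0.$$

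(3) *If $F$ is instead normal,* (1) *and* (2) *hold for every $c$ with $\kappa_{\mathrm N}(c)$ in place of $\kappa(c)$.*

The transition has a simple explanation. Under a distribution of the form (4.1), the observations from the second component are used up in learning how the last $q$ coordinates affect the others. What remains is a normal problem with about $(1-f)n$ observations, $(c-f)n$ responses and noncentrality $(1-f)^2\delta_l$. Its squared constant is

$$\frac{2(c-f)}{(1-c)(1-f)^3}.$$

This is largest at $f=0$ when $c\le1/3$, and at $f=(3c-1)/2$ otherwise. Theorems 3.1 and 3.2 show that no distribution satisfying A3 and A4 is harder. Since $\kappa(c)>\kappa_{\mathrm N}(c)$ for $c>1/3$, the normal distribution is least favourable exactly when $c\le1/3$.

## 5. Comparison with AIC and $\mathrm C_p$

The criteria AIC, CAIC, BIC, $\mathrm C_p$ and $\mathrm{MC}_p$ prefer $\omega$ to $\omega\setminus l$ when Wilks' statistic $\Lambda_l=|\hat\Sigma_\omega|/|\hat\Sigma_{\omega\setminus l}|$ falls below a constant. Changing the penalty to any other non-random one only changes this constant.

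**Theorem 5.1.** *Suppose that* A1 *holds, $n$ is even, $k=1$, and $x_1$ has $n/2$ entries equal to $1$ and $n/2$ equal to $-1$. For every $\eta\in(0,1)$ there are distributions $F$ satisfying* A3 *and* A4*, and parameters with*

$$\delta_1=(1-\eta)\kappa_{\mathrm U}(c)(z_\alpha+z_\beta)\sqrt n,$$

*with the following property. If non-random $\lambda_n$ satisfy $\limsup P(\Lambda_1<\lambda_n)\le\alpha$ under $\theta_1=0$, then $\limsup P(\Lambda_1<\lambda_n)<1-\beta$ at these parameters.*

We have $\kappa_{\mathrm U}(c)>\kappa(c)$ for every $c$, so no such choice of penalty makes these criteria minimax. Table 1 is computed from (1.3).

Table 1: The constants in the required noncentrality

| $c$ | 0.1 | 0.2 | 1/3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|
| $\kappa_{\mathrm N}$: optimum for normal errors | 0.47 | 0.71 | 1.00 | 1.41 | 2.16 | 4.24 |
| $\kappa$: optimum under A3 and A4 | 0.47 | 0.71 | 1.00 | 1.54 | 3.31 | 17.21 |
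| $\kappa_{\mathrm U}$: worst-case lower bound for AIC, $\mathrm C_p$ | 0.52 | 0.88 | 1.50 | 2.83 | 7.20 | 42.43 |

The statistic (2.4) attains the first two rows without knowing whether the errors are normal. Our results do not cover $k$ of order $\sqrt n$ or larger. For a particular non-orthogonal design, we show that A5 is sufficient but not that it is necessary.

## Appendix

## A. Preliminary Lemmas

We write $C$ for constants that may change from line to line, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi(V)$ for the projection onto a subspace $V$. We use two standard results.

- For a function $U$ of independent variables, $\mathrm{Var}\,U\le\sum_i\mathrm E(U-U_i)^2$, where $U_i$ is any function of the variables other than the $i$th. This is the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3).
- If $S\sim\mathrm W_q(N,I_q)$ and $q/N\to y\in(0,1]$, the spectral distribution of $S/N$ tends to a limit with no atom at zero. If $y<1$, the smallest eigenvalue of $S/N$ tends to $(1-\sqrt y)^2$, and $N\,\mathrm{tr}S^{-2}\to y/(1-y)^3$ in probability (Bai and Silverstein, 2010).

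For a subspace $V\subset\mathbb R^n$ and $s\in\mathbb R^n$, let $H(V,s)$ be the projection onto $\mathrm{diag}(e^{-s_i/2})V$, and let $h(V,s)$ be its diagonal. Put $\Psi_V(s)=\log\psi(h(V,s))$, componentwise. Then (2.3) says that $(\log d_i)$ is a fixed point of $\Psi_L$, where

$$L=\mathrm{col}(1_n,X,Y)=\mathrm{col}(1_n,X,\mathcal E).$$

**Lemma A.1.** (1) *In both the $\ell_1$ and $\ell_\infty$ norms, $h(V,\cdot)$ is $\frac12$-Lipschitz and $\Psi_V$ is $\frac34$-Lipschitz. Thus $\Psi_V$ has a unique fixed point $s(V)$, and in both norms $\|s(V)-s\|\le4\|\Psi_V(s)-s\|$ for every $s$.*

(2) *If $V_1\subset V$ has codimension $r$, then $\|h(V,s)-h(V_1,s)\|_1=r$, and*

$$\|s(V)-s(V_1)\|_1\le6r,\qquad \|h(V,s(V))-h(V_1,s(V_1))\|_1\le4r.$$

*Proof.* Differentiation gives $\partial h_i/\partial s_j=H_{ij}^2-h_i1\{i=j\}$. This matrix is symmetric, and its $i$th absolute row sum is $2h_i(1-h_i)\le1/2$. With (2.2), this proves (1). The matrix $H(V,s)-H(V_1,s)$ is a projection of rank $r$, which gives the first claim of (2). The other two follow from (1) with $s=s(V_1)$. ∎

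We call a random vector exchangeable if its distribution is invariant under permutations of its entries. For a square matrix, the same permutation is applied to the rows and the columns.

**Lemma A.2.** *Let $u,x$ be non-random vectors orthogonal to $1_n$, with entries bounded by $b$. Let $y$ be an exchangeable vector, and $M$ an exchangeable matrix with $\|M\|\le4$. With probability $1-O(n^{-5})$,*

$$|u'y|\le Cb\sqrt{\log n}\,\|y\|,\qquad \|Mu\|_\infty\le Cb\sqrt{\log n},\qquad \left|x'Mu-\frac{\mathrm{tr}M}{n}x'u\right|\le Cb^2\sqrt{n\log n}.$$

*Proof.* We may fix $y$ and $M$ and apply a uniform permutation $\pi$ to $u$ and $x$. If $\max_i|g_i|\le b$, the centered linear form $\sum_iy_ig_{\pi(i)}-\mathrm E\sum_iy_ig_{\pi(i)}$ has sub-Gaussian norm at most $Cb\|y\|$ (Adamczak, Chafaï and Wolff, 2016, Theorem 3.1). This proves the first two bounds. It also handles the diagonal part of $x'Mu$, whose mean is $(\mathrm{tr}M/n)x'u$.

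The off-diagonal part is four times the average, over all $I\subset\{1,\dots,n\}$, of

$$\sum_{i\in I}y_ix_{\pi(i)},\qquad\text{where now}\quad y_i=\sum_{j\notin I}M_{ij}u_{\pi(j)},\quad \|y\|\le4b\sqrt n.$$

Given $(\pi(j))_{j\notin I}$, this sum differs from its conditional mean by a variable of sub-Gaussian norm at most $Cb^2\sqrt n$. For nonempty $I$, the conditional mean is bounded by $4b\sqrt n\,|\sum_{i\in I}x_{\pi(i)}|/\sqrt{|I|}$, which satisfies the same norm bound. The triangle inequality completes the proof. ∎

**Lemma A.3.** *Let $A$ be an exchangeable symmetric matrix with zero diagonal and $\|A\|\le1$, and put $\sigma_A=\sqrt2\|A\|_F$. Let $u$ be non-random, with $1_n'u=0$, $\|u\|^2=n$ and $\|u\|_\infty\le b=n^{o(1)}$. For either sign, uniformly in $t\in\mathbb R$,*

$$P\left(\pm u'Au>t\sigma_A+\sqrt n/\log n\right)\le\bar\Phi(t)+n^{-1/2+o(1)}.$$

*Proof.* Fix $A$ and permute $u$ at random. We use the coupling of Hájek (1961). Draw $\xi_1,\dots,\xi_n$ with replacement from the entries of $u$. Let $\tilde u$ be the rearrangement of $u$ with the same ranks as $\xi$, ties being broken at random. Then $\tilde u$ is a uniform permutation of $u$, and the pairs $(\tilde u_i,\xi_i)$ are exchangeable.

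Put $g=\tilde u-\xi$ and $y=\tilde u+\xi$, so that $\tilde u'A\tilde u-\xi'A\xi=g'Ay$. The quantity $\|g\|_1/n$ is the $L_1$ distance between the empirical distribution functions of $u$ and $\xi$. Hence $\mathrm E\|g\|_1\le b\sqrt n$ and $\mathrm Eg_1^2\le2b^2/\sqrt n$.

Expand $\mathrm E(g'Ay)^2$ by the pattern of equal indices. For a pattern with two or three distinct indices, the coefficients sum to $\|A\|_F^2$ or $\|A1_n\|^2-\|A\|_F^2$. Both are $O(n)$, and the corresponding moment is at most $4b^2\mathrm Eg_1^2$ in absolute value.

For four distinct indices, the coefficients sum to $O(n^2)$. By inclusion–exclusion, the sum of $g_iy_jg_ry_s$ over distinct indices is a fixed linear combination of products of sums, one sum for each block of a partition of the four factors. A block of size one gives $\pm\sum_i\xi_i$, whose $L_4$ norm is $O(b\sqrt n)$. A block of size $m\ge2$ is bounded by $(2b)^mn\le(2b\sqrt n)^m$. Thus $\mathrm Eg_1y_2g_3y_4=O(b^4/n^2)$.

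Altogether $\mathrm E(g'Ay)^2=O(b^4\sqrt n)$, and so

$$P\{|g'Ay|>\sqrt n/(2\log n)\}\le n^{-1/2+o(1)}.$$

We finish by Lindeberg's method. Take a smooth function with values in $[0,1]$ that vanishes below $t\sigma_A/\sqrt n$, equals one above $t\sigma_A/\sqrt n+1/(2\log n)$, and has third derivative $O(\log^3n)$. The form $\xi'A\xi/\sqrt n$ is affine in each $\xi_i$, with slope $2(A\xi)_i/\sqrt n$, and $(A\xi)_i$ has fourth moment $O(b^2)$. These facts persist as the $\xi_i$ are replaced one at a time by standard normal variables. The total change in the expectation is therefore $n^{-1/2+o(1)}$.

The normal form has the distribution of $\sum_i\lambda_i(\chi^2_{1,i}-1)/\sqrt n$, where $|\lambda_i|\le1$ are the eigenvalues of $A$. Replacing each summand by a normal variable with the same mean and variance costs the same order and yields $\mathrm N(0,\sigma_A^2/n)$. ∎

The next lemma uses priors of the type introduced by Kiefer and Schwartz (1965).

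**Lemma A.4.** *Let $z_l\sim\mathrm N_{p_1}(m_l,\Sigma_*)$, $l=1,\dots,N$, be independent, with $m_l=0$ for $l>r$. Suppose that $p_1/N\to c_1\in(0,1)$ and $r=O(N^\gamma)$, $\gamma<1/2$. Let $t=O(\sqrt{\log N})$ be positive and bounded away from zero. There are priors $\pi_J$, $J\subset\{1,\dots,r\}$, under which $m_l\neq0$ exactly for $l\in J$, and*

$$m_l'\Sigma_*^{-1}m_l=\{1+o_p(1)\}\,t\kappa_{\mathrm N}(c_1)\sqrt N \tag{A.1}$$

*uniformly in $J$ and $l\in J$, such that the following hold.*

(1) *If $r=1$ and $t$ is constant, a test of average size at most $\alpha+o(1)$ under $\pi_\emptyset$ has average power at most $\Phi(t-z_\alpha)+o(1)$ under $\pi_{\{1\}}$.*

(2) *Let $r\to\infty$, $1\le k_0\le r/2$, and $t\le(1-\eta)(\sqrt{2\log r}+\sqrt{2\log k_0})$ for a constant $\eta\in(0,1)$. If $J$ is uniform among the sets of size $k_0$, every rule recovers $J$ with average probability tending to zero.*

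*Proof.* Put $s^2=t\kappa_{\mathrm N}(c_1)\sqrt N/c_1$. For a $p_1\times r$ matrix $\Xi=(\xi_1,\dots,\xi_r)$, set

$$\Sigma_*=(I+\Xi\Xi')^{-1},\qquad m_l=s\Sigma_*\xi_l1\{l\in J\}.$$

Let $\pi_J$ give $\Xi$ a density proportional to

$$|I+\Xi\Xi'|^{-N/2}\exp\Big(\frac{s^2}2\sum_{l\in J}\xi_l'\Sigma_*\xi_l\Big).$$

Under $\pi_\emptyset$, the matrix $\Xi'\Sigma_*\Xi$ has the matrix beta distribution with parameters $p_1/2$ and $(N-p_1)/2$. Its diagonal entries are beta variables with these parameters, so their fixed deviations from $c_1$ have probability exponentially small in $N$. The exponential factor lies between $1$ and $e^{rs^2/2}=e^{o(N)}$. Since $m_l'\Sigma_*^{-1}m_l=s^2\xi_l'\Sigma_*\xi_l$ for $l\in J$, this proves (A.1).

Put $T=\sum_{l\le N}z_lz_l'$ and $V_l=z_l'T^{-1}z_l$. The product of the prior and the likelihood is proportional to

$$\exp\Big(-\frac12\mathrm{tr}T-\frac12\sum_{l\le r}\xi_l'T\xi_l+s\sum_{l\in J}z_l'\xi_l\Big).$$

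Up to a constant depending on $J$ only through $|J|$, the marginal density is therefore

$$e^{-\mathrm{tr}T/2}\,|T|^{-r/2}\exp\Big(\frac{s^2}2\sum_{l\in J}V_l\Big). \tag{A.2}$$

For (1), the Neyman–Pearson test rejects for large $V_1$. The ratio $V_1/(1-V_1)$ is distributed as $\chi^2_{p_1}(m_1'\Sigma_*^{-1}m_1)/\chi^2_{N-p_1}$, with independent numerator and denominator. The central limit theorem and (A.1) give the stated power.

For (2), the Bayes rule selects the $k_0$ largest of $V_1,\dots,V_r$, by (A.2). Fix parameters satisfying (A.1) with an $o(1)$ error. By invariance of the $V_l$, take $\Sigma_*=I$. Define

$$S=\sum_{l>r}z_lz_l',\qquad M=(z_l'S^{-1}z_j)_{l,j\le r},\qquad a=1+\mathrm{tr}S^{-1},\qquad \Delta=I+M-aI.$$

With probability tending to one, $\|S^{-1}\|\le C/N$. Normal tail bounds then show that all entries of $\Delta$ are $O(N^{-1/2}\log N)$ with probability tending to one. We have $V_l=1-\{(I+M)^{-1}\}_{ll}$ and

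$$(I+M)^{-1}=a^{-1}I-a^{-2}\Delta+a^{-2}\Delta(I+M)^{-1}\Delta.$$

Thus the $V_l$ are ordered as the numbers $\Delta_{ll}+O(r\log^2N/N)$, and this error is $o(N^{-1/2})$.

Given $S$, the $\Delta_{ll}$ are independent, with means $m_l'S^{-1}m_l$ and variances $2\,\mathrm{tr}S^{-2}+4m_l'S^{-2}m_l$. For $l\in J$ we have $\|m_l\|^2/m_l'S^{-1}m_l\sim\chi^2_{N-r-p_1+1}$. Divide the $\Delta_{ll}$ by $[2c_1/\{N(1-c_1)^3\}]^{1/2}$. On an event for $S$ of probability tending to one, the variances become $1+o(1)$, and the means become $t\{1+o(1)\}$ on $J$ and zero off $J$. After diagonalizing $S$, the Berry–Esseen theorem gives a normal approximation with error $O(N^{-1/2})=o(1/r)$.

Put $s_0=\sqrt{2\log r}$ and $s_1=\sqrt{2\log k_0}\le s_0$. By independence, with probability tending to one, the maximum off $J$ exceeds $(1-\eta/4)s_0$, while the minimum on $J$ is less than

$$t\{1+o(1)\}-s_1+\eta s_0/4\le(1-\eta/2)s_0.$$

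So the Bayes rule fails with probability tending to one. ∎

**Lemma A.5.** *If $\mathrm E\log|a'e_1|\ge-C$ for all unit vectors $a$ and $p/n\to c\in(0,1)$, then* A4 *holds.*

*Proof.* The determinant $|\mathcal E'\mathcal E|$ is at least the product, over $i\le p$, of the squared distances of $e_i$ from the span of its predecessors. The $i$th factor is a sum of $p-i+1$ squares $(a'e_i)^2$, with unit vectors $a$ independent of $e_i$. The arithmetic–geometric mean inequality gives

$$\mathrm E\log|\mathcal E'\mathcal E/n|\ge\log(p!/n^p)-Cp\ge-Cn.$$

Also $\mathrm E\,\mathrm{tr}(\mathcal E'\mathcal E/n)=p$. Hence, for $\tau<1$, the expected number of eigenvalues below $\sqrt\tau$ is at most $Cn/\log(1/\tau)$. It follows that $\rho_n(\tau)\le\sqrt\tau+C/\log(1/\tau)$. ∎

## B. Proofs of Theorems

### B.1. Proof of Theorem 2.1

Write $w_i=1/d_i\in[1,3]$.

*Step 1: each weight is nearly a function of its own row.* For a bounded measurable function $\bar s$ on $\mathbb R^p$, put

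$$g_i=h_i\big(\mathrm{col}\,\mathcal E,(\bar s(e_1),\dots,\bar s(e_n))\big),\qquad \bar h(e)=\mathrm E(g_1\mid e_1=e).$$

By Lemma A.1 and (2.2), the map $\bar s\mapsto\log\psi(\bar h)$ is a contraction in the supremum norm. Take its fixed point, and put $\bar w_i=1/\psi(\bar h(e_i))$. We claim that

$$\|w-\bar w\|_1=o_p(n). \tag{B.1}$$

For $\tau>0$, let $g_i^\tau=\bar w_ie_i'(\sum_j\bar w_je_je_j'+n\tau I)^{-1}e_i$, so that $g_i^\tau\le g_i$. Summing over $i$ and using $\bar w_j\ge1$, we obtain $\mathrm E(g_1-g_1^\tau)\le\rho_n(\tau)$.

By the rank-one inverse formula, deleting row $j\neq1$ changes $g_1^\tau$ by at most $9(e_1'M_je_j)^2$, where $M_j=(\sum_{i\ne1,j}\bar w_ie_ie_i'+n\tau I)^{-1}$. By A3,

$$\mathrm E(e_1'M_je_j)^4\le K(n\tau)^{-4}\mathrm E\|e_1\|^4\le K^2p^2(n\tau)^{-4}.$$

The Efron–Stein inequality gives $\mathrm E\,\mathrm{Var}(g_1^\tau\mid e_1)\le C/(n\tau^4)$. Hence

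$$\mathrm E|g_1-\bar h(e_1)|\le2\rho_n(\tau)+Cn^{-1/2}\tau^{-2},$$

and the left side tends to zero by A4. Lemma A.1 now gives

$$\sum_i|\log w_i-\log\bar w_i|\le6\Big(k+1+\sum_i|g_i-\bar h(e_i)|\Big)=o_p(n),$$

which proves (B.1).

*Step 2: the mean of a ridge residual.* Fix a unit vector $a$. Rotate the coordinates so that $a$ is the first axis, and write $e_i'=(\varepsilon_i,z_i')$. Then $R(a)=\min_\zeta\sum_iw_i(\varepsilon_i-z_i'\zeta)^2$. Put $y_i=\bar w_i^{1/2}\varepsilon_i$ and

$$\bar R=\min_\zeta\Big\{\sum_i\bar w_i(\varepsilon_i-z_i'\zeta)^2+n\tau\|\zeta\|^2\Big\}=y'(I-\tilde H)y,$$

where $\tilde H$ is the ridge hat matrix of the rows $\bar w_i^{1/2}z_i'$.

Condition on $e_3,\dots,e_n$, and let $\xi_i=\bar w_i^{1/2}(\sum_{j\ge3}\bar w_jz_jz_j'+n\tau I)^{-1/2}z_i$ for $i=1,2$. The Woodbury formula gives

$$\tilde H_{12}=\frac{\xi_1'\xi_2}{(1+\|\xi_1\|^2)(1+\|\xi_2\|^2)-(\xi_1'\xi_2)^2}=\sum_{r\ge0}\frac{(\xi_1'\xi_2)^{2r+1}}{(1+\|\xi_1\|^2)^{r+1}(1+\|\xi_2\|^2)^{r+1}}.$$

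Every term is a positive semidefinite kernel in the independent, identically distributed variables $e_1,e_2$. The terms have a common sign, so the partial sums are bounded by $|\tilde H_{12}|\le1$. By dominated convergence, $\mathrm Ey_1y_2\tilde H_{12}\ge0$. Therefore

$$n^{-1}\mathrm E\bar R\le\mathrm E\,\bar w_1\varepsilon_1^2(1-g_1)+\mathrm E\,\bar w_1\varepsilon_1^2(g_1-\tilde H_{11}).$$

The first term equals $\mathrm E[\varepsilon_1^2\{1-\bar h(e_1)\}/\psi(\bar h(e_1))]$, which is at most one by (2.2). For the second, $0\le g_1-\tilde H_{11}\le1$. Deleting a column lowers the trace of a ridge hat matrix by at most one, so $\mathrm E(g_1-\tilde H_{11})\le\rho_n(\tau)+1/n$. By the Cauchy–Schwarz inequality,

$$n^{-1}\mathrm E\bar R\le1+3\sqrt{K\{\rho_n(\tau)+1/n\}}. \tag{B.2}$$

*Step 3: return to the observed weights.* For a constant $M>0$, define $\ell_i(x)=\bar w_ix^2+2(x^2-M)_+$ and

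$$R^*=\min_\zeta\Big\{\sum_i\ell_i(\varepsilon_i-z_i'\zeta)+n\tau\|\zeta\|^2\Big\}.$$

Since $w_ix^2\le\ell_i(x)+M|w_i-\bar w_i|$, we have

$$R(a)\le R^*+M\|w-\bar w\|_1. \tag{B.3}$$

In the problem defining either $\bar R$ or $R^*$, let $\zeta_{-i}$ be the minimizer when row $i$ is omitted. Comparison with $\zeta=0$ gives $n\tau\|\zeta_{-i}\|^2\le5\sum_{j\ne i}\varepsilon_j^2$. As $\zeta_{-i}$ is independent of $e_i$, A3 gives

$$\mathrm E(\varepsilon_i-z_i'\zeta_{-i})^4\le K\,\mathrm E(1+\|\zeta_{-i}\|^2)^2\le C_\tau,$$

where $C_\tau$ depends only on $K$ and $\tau$.

The $i$th residual in $\bar R$ is $(1-\tilde H_{ii})(\varepsilon_i-z_i'\zeta_{-i})$, and $(x^2-M)_+\le x^4/M$. Inserting the minimizer of $\bar R$ into $R^*$ thus gives $\mathrm ER^*\le\mathrm E\bar R+2nC_\tau/M$. Omitting row $i$ lowers $R^*$ by an amount between $0$ and $5(\varepsilon_i-z_i'\zeta_{-i})^2$. Hence $\mathrm{Var}\,R^*\le25nC_\tau$ by the Efron–Stein inequality.

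Given $\eta>0$, choose first $\tau$ in (B.2) and then $M$ so that $\mathrm ER^*\le(1+\eta)n$ for large $n$. Then $P\{R^*>(1+2\eta)n\}=O(1/n)$, uniformly in $a$. The last term of (B.3) does not depend on $a$ and is $o_p(n)$. A union bound proves (1).

*Step 4: the normal case.* Here $h_i(L,0)=(P_\omega)_{ii}+\{1-(P_\omega)_{ii}\}U_i$, where $U_i$ is beta with parameters $p/2$ and $(n-k-1-p)/2$. Also $(P_\omega)_{ii}\le(1+kb^2)/n$. So $\max_i|h_i(L,0)-c|\to0$ in probability. Adding a constant to all components of $s$ does not change $h(L,s)$, and Lemma A.1 gives $\max_i|d_i-\psi(c)|\to0$ in probability. The unweighted version of $R(a)$ is $\chi^2_{n-p+1}$. A union bound proves (2). ∎

### B.2. Proofs of Theorems 3.1 and 3.2

Write $x\prec y$ if $|x|\le n^{o(1)}y$ with probability $1-O(n^{-2})$, uniformly in $l$ and the parameters. For a subspace $V$ with basis matrix $N$, put $G(V,D)=N(N'D^{-1}N)^{-1}N'$. Then

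$$x'G(V,D)x=\max_{y\in V}(2x'y-y'D^{-1}y),\qquad O\le G(V,D)\le\Pi(V), \tag{B.4}$$

where the last inequality uses $D\le I$.

Fix $l$, and write $u=u_l$, $\delta=\delta_l$ and $L_l=\mathrm{col}\,Z_l$. Let $L_0=\mathrm{col}(1_n,\mathcal E)$, and let $D_0$ be the solution of (2.3) for $L_0$. We define a subspace $V\subset L_0\cap L_l$ as follows.

- If $\theta_l=0$, put $V=L_0$. Then $L_l=V+\mathrm{col}\,X_{\omega\setminus l}$.
- If $\theta_l\neq0$, let $a$ be the unit vector in the direction of $(B')^{-1}\theta_l$. Put $\varepsilon=\mathcal Ea$ and $V=\mathrm{span}(1_n)+\{\mathcal E\zeta:a'\zeta=0\}$. By (1.1) and (1.2), $L_l$ contains $V$ and $\varepsilon+\sqrt{\delta/n}\,u$.

*Step 1: a decomposition of $T_l$.* The matrices $G_0=G(V,D_0)$ and $M=I-D_0^{-1}G_0$ are exchangeable. Let $A$ be $G_0$ with its diagonal set to zero, so that $\|A\|\le1$. Put

$$y_0=G_0u,\qquad r_0=Mu,\qquad \Delta=(D^{-1}-D_0^{-1})y_0.$$

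Note that $r_0$ is orthogonal to $V$. Lemma A.2 gives $\|y_0\|_\infty\prec1$. By Lemma A.1 (2),

$$y_0'\Delta\prec k,\qquad \|\Delta\|^2\prec k,\qquad \sum_iu_i^2\{(G_0)_{ii}-d_ih_i\}\prec k.$$

Translating $y$ by $y_0\in L_l$ in (B.4) gives

$$u'G(L_l,D)u=u'G_0u-y_0'\Delta+Q_l,\qquad Q_l=(r_0-\Delta)'G(L_l,D)(r_0-\Delta).$$

Consequently

$$T_l-u'Au-Q_l\prec k. \tag{B.5}$$

*Step 2: the variance.* Let $H=D_0^{-1/2}G_0D_0^{-1/2}$, which is a projection. Its diagonal is within $\ell_1$ distance one of $h^0=h(L_0,s(L_0))$. Using $2d_{0i}d_{0j}\le d_{0i}^2+d_{0j}^2$ and the concavity of $v$, we obtain

$$\|A\|_F^2=\sum_{i\ne j}d_{0i}d_{0j}H_{ij}^2\le\sum_id_{0i}^2H_{ii}(1-H_{ii})\le\sum_iv(h_i^0)+1\le n\,v\!\left(\frac{\dim L_0}{n}\right)+1.$$

Thus $\sigma_A^2\le\hat\sigma^2+2(k+1)$.

We also have $\mathrm E(p-\mathrm{rank}\,\mathcal E)\le n\rho_n(\tau)$ for every $\tau$. By A4, $\hat\sigma^2/n\to2v(c)$ in probability, so the event $\mathcal A=\{\hat\sigma^2\ge nv(c)\}$ has probability tending to one. Lemma A.3 and (B.5) give, for $C/\log n\le t\le\log n$,

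$$P\{\pm(T_l-Q_l)>t\hat\sigma,\ \mathcal A\}\le\bar\Phi(t-C/\log n)+n^{-1/2+o(1)}. \tag{B.6}$$

*Step 3: a variable with $\theta_l=0$.* Apply Lemma A.2 to $\Pi(L_0)$ and all pairs of basis vectors in A2. Since $kn^{-1/2+o(1)}\to0$ and $\dim L_0\le p+1$, with probability $1-O(n^{-2})$ we have

$$\|\{I-\Pi(L_0)\}x\|^2\ge\tfrac12(1-c)\|x\|^2\quad\text{for all }x\in\mathrm{col}\,X.$$

The same lemma gives $\tilde x_j'\{M-(\mathrm{tr}M/n)I\}u\prec\sqrt n$, simultaneously for all $j$. Every $x\in\mathrm{col}\,X_{\omega\setminus l}$ is orthogonal to $u$. Hence $x'r_0\prec\sqrt k\,\|x\|$, simultaneously for these $x$. Since $r_0$ is orthogonal to $L_0$,

$$\|\Pi(L_l)r_0\|=\sup_{0\neq x\in\mathrm{col}\,X_{\omega\setminus l}}\frac{|x'r_0|}{\|\{I-\Pi(L_0)\}x\|}\prec\sqrt k,$$

the supremum being zero if $k=1$. By (B.4), $Q_l\prec k$. So (B.6) also holds with $Q_l$ deleted.

Taking $t=z_\alpha$ proves Theorem 3.1 (1). If $k\to\infty$, a union bound gives

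$$P(\hat j_{\mathrm W}\not\subset j_0)\le k\bar\Phi\big(\sqrt{2\log k}-C/\log n\big)+kn^{-1/2+o(1)}+o(1)\to0. \tag{B.7}$$

*Step 4: a variable with $\theta_l\ne0$.* Let $y\in L_l$ be the residual of $\varepsilon+\sqrt{\delta/n}\,u$ on $V$ for the inner product given by $D^{-1}$. Then

$$(y'D^{-1}y)^{1/2}\le\sqrt{R(a)}+\sqrt{3\delta},\qquad r_0'y=r_0'\varepsilon+\sqrt{\delta/n}\,u'Mu.$$

By Lemma A.2, $u'Mu-\mathrm{tr}M\prec\sqrt n$, where $\mathrm{tr}M=n-\dim V\ge n-p$. The vector $M'\varepsilon$ is exchangeable, so $r_0'\varepsilon\prec\|\varepsilon\|$. By A3, $P(\|\varepsilon\|^2>2n)\le K/n$.

Restrict the maximum in (B.4) to multiples of $y$, and use $|\Delta'y|\le\|\Delta\|(y'D^{-1}y)^{1/2}$. With probability $1-O(1/n)$, this gives

$$\sqrt{Q_l}\ge\frac{\{1-c-o(1)\}\sqrt{n\delta}-n^{1/2+o(1)}}{\sqrt{R(a)}+\sqrt{3\delta}}-\sqrt k\,n^{o(1)}. \tag{B.8}$$

Let $\delta_*=o(n)$ satisfy $\liminf\delta_*/\sqrt n>0$. The function $\sqrt\delta/\{\sqrt{R(a)}+\sqrt{3\delta}\}$ is nondecreasing in $\delta$, and $kn^{o(1)}=o(\delta_*)$. By Theorem 2.1 (1), simultaneously for all $l$ with $\delta_l\ge\delta_*$,

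$$\frac{Q_l}{\hat\sigma}\ge\{1-o_p(1)\}\frac{(1-c)^2\delta_*}{\sqrt{2nv(c)}}=\{1-o_p(1)\}\frac{\delta_*}{\kappa(c)\sqrt n}. \tag{B.9}$$

For normal errors, Theorem 2.1 (2) replaces $(1-c)^2$ by $(1-c)\psi(c)$, and hence $\kappa$ by $\kappa_{\mathrm N}$. Theorem 3.1 (2) and (3) follow from (B.6) and (B.9).

Under A5, take $\delta_*=(1+\eta)\kappa(c)\sqrt n\,t_n$. By (B.9), $Q_l/\hat\sigma\ge(1+\eta/2)t_n$ for all $l\in j_0$ with probability tending to one. By (B.6),

$$P(j_0\not\subset\hat j_{\mathrm W})\le k_0\bar\Phi\big(\sqrt{2\log k_0}+\eta t_n/4\big)+k_0n^{-1/2+o(1)}+o(1)\to0.$$

Together with (B.7), this proves Theorem 3.2 (1). Part (2) follows in the same way with $\kappa_{\mathrm N}$. ∎

### B.3. Proof of Theorem 4.1

For testing, put $r=1$ and $U=u_l/\sqrt n$. For selection, put $r=k$ and $U=(u_1,\dots,u_k)/\sqrt n$. In both cases $U'U=I_r$. We restrict (1.1) to mean matrices $U\Gamma$, where $\Gamma$ is $r\times p$. The noncentralities of the variables in question are then the diagonal entries of $\Gamma\Sigma^{-1}\Gamma'$.

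For testing, we apply Lemma A.4 (1) with its constant strictly between the $t$ of the theorem and $z_\alpha+z_\beta$. For selection, we apply Lemma A.4 (2) with $t=(1-\eta/2)t_n$.

If $F$ is normal, a rotation of the rows turns the model into that of Lemma A.4, with $N=n$ and $p_1=p$. By (A.1), the alternative priors give probability $1-o(1)$ to the parameter sets in the theorem. This proves (3), and also (1) and (2) for $c\le1/3$.

Now let $c>1/3$. Put

$$p_1=p-q,\qquad N=\lceil(1-f)n+n^{2/3}\rceil+r,\qquad \lambda=1-f+1/\log n.$$

Then $p_1/N\to1/3$. Draw $m_1,\dots,m_r$ and $\Sigma_*$ from the priors of Lemma A.4, and set

$$\Gamma=(\Gamma_1,O),\qquad \Gamma_1=\lambda^{-1/2}(m_1,\dots,m_r)',\qquad B=\begin{pmatrix}\{(1-f)\Sigma_*\}^{1/2}&O\\ B_2&I_q\end{pmatrix}.$$

The entries of $B_2$ are drawn independently from $\mathrm N(0,\tau_n^2)$, where $\tau_n$ is chosen below. The matrix $\Gamma B^{-1}$ does not involve $B_2$. Since $\kappa_{\mathrm N}(1/3)=1$ and $1-f=3(1-c)/2$, each nonzero noncentrality equals

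$$\frac{m_l'\Sigma_*^{-1}m_l}{\lambda(1-f)}=\{1+o_p(1)\}\frac{t\sqrt n}{(1-f)^{3/2}}=\{1+o_p(1)\}\,t\kappa(c)\sqrt n,$$

with $t$ as in Lemma A.4. It remains to show that $Y$ can be simulated from $z_1,\dots,z_N$, without knowledge of $J$, with an error $o(1)$ in total variation. Any procedure based on $Y$ then yields one for Lemma A.4 with the same average performance, up to $o(1)$.

First draw the component of (4.1) for each row. Let $n_1,n_2$ be the numbers of rows of the two types, and let $U_1,U_2$ be the corresponding parts of $U$. By Hoeffding's inequality and A2, the entries of $U_1'U_1-(1-f)I$ are at most $Cb^2\sqrt{\log n/n}$ in absolute value with probability tending to one. Hence the event

$$n_1\le N-r,\qquad n_2\le q,\qquad U_1'U_1\le\lambda I$$

has probability tending to one. It depends only on the labels, and we work on it.

Append to $U_1$ the $r$ rows of $(\lambda I-U_1'U_1)^{1/2}$, and then zero rows, to obtain an $N\times r$ matrix $\tilde U$ with $\tilde U'\tilde U=\lambda I$. Multiply $(z_1,\dots,z_N)'$ on the left by an orthogonal matrix whose first $r$ columns are $\lambda^{-1/2}\tilde U$. The first $n_1$ rows of the product are independent normal vectors with mean matrix $U_1\Gamma_1$ and covariance matrix $\Sigma_*$. With $q$ zero columns appended, they have exactly the distribution of the rows of $Y$ of the first type, which does not involve $B_2$.

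The rows of the second type form the matrix $(U_2\Gamma_1+\mathcal E_2B_2,\ \mathcal E_2)$. Here $\mathcal E_2$ is an $n_2\times q$ matrix of independent $\mathrm N(0,1/f)$ variables, so it has full row rank. Therefore

$$U_2\Gamma_1+\mathcal E_2B_2=\mathcal E_2(B_2+\mathcal E_2^+U_2\Gamma_1).$$

Given everything except $B_2$, deleting the shift changes the distribution by at most $\min(1,\|\mathcal E_2^+U_2\Gamma_1\|_F/\tau_n)$ in total variation. By dominated convergence, we can choose $\tau_n$ so that this has mean at most $1/n$ under each of the finitely many priors $\pi_J$. The resulting rows $(\mathcal E_2B_2,\mathcal E_2)$ can be generated without any data. This completes the simulation and the proof. ∎

### B.4. Proof of Theorem 5.1

For a small $f\in(0,1-c)$, take

$$F=f\,\mathrm N_p\!\left(0,\frac{\mathrm{diag}(1,O)}f\right)+(1-f)\,\mathrm N_p\!\left(0,\frac{\mathrm{diag}(0,I_{p-1})}{1-f}\right).$$

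Assumptions A3 and A4 hold as for (4.1). Let $B=I_p$, and let $\theta_1$ lie on the first axis, with $\delta=\delta_1=O(\sqrt n)$. Write $\mathcal E=(\varepsilon,\mathcal E_1)$ and $u=x_1$, and put $\Pi=\Pi(\mathrm{col}(1_n,\mathcal E_1))$ and $y=\varepsilon+\sqrt{\delta/n}\,u$.

With probability tending to one, $(1_n,u,Y)$ has full column rank. Expanding its Gram determinant in two orders gives

$$n(1-\Lambda_1)=u'\Pi(\mathrm{col}(1_n,Y))u=u'\Pi u+\frac{\{u'(I-\Pi)y\}^2}{\|(I-\Pi)y\|^2}.$$

The vector $\varepsilon$ is orthogonal to the columns of $\mathcal E_1$. The residual of $1_n$ on $\mathcal E_1$ has squared length at least $n_1$, the number of rows of the first type. Thus $\|\Pi\varepsilon\|^2\le(1_n'\varepsilon)^2/n_1=O_p(1)$, and the denominator is $n\{1+o_p(1)\}$. By Lemma A.2, the fraction equals $(1-c)^2\delta+o_p(\sqrt n)$.

Since $u_i^2=1$, we have $u'\Pi u=p+u'Au$, where $A$ is the off-diagonal part of $\Pi$. The leverages of $\mathcal E_1$ vanish on rows of the first type. On the other rows they are beta variables tending uniformly to $c/(1-f)$ in probability. They differ from the diagonal of $\Pi$ by one in $\ell_1$ norm. Therefore

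$$\frac{\sigma_A^2}n=\frac2n\Big(p-\sum_i\Pi_{ii}^2\Big)\to\sigma_f^2=2c\Big(1-\frac c{1-f}\Big)$$

in probability. Lemma A.3, applied with both signs, gives

$$\frac{n(1-\Lambda_1)-p-(1-c)^2\delta}{\sqrt n}\to\mathrm N(0,\sigma_f^2)$$

in distribution, both for $\delta=0$ and for the stated $\delta$. The upper limit of the power is therefore at most

$$\Phi\left\{(1-\eta)(z_\alpha+z_\beta)\frac{(1-c)^2\kappa_{\mathrm U}(c)}{\sigma_f}-z_\alpha\right\}.$$

As $f\downarrow0$, we have $\sigma_f\to(1-c)^2\kappa_{\mathrm U}(c)$. So this bound is less than $1-\beta$ for sufficiently small $f$. ∎
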